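# The Complexity of Lipschitz Constants in Canonical DC Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In algorithms for the Canonical DC problem, the tolerance of the stopping criterion is linked to the error in the optimal value by a value function $\phi$ of one variable. Bigi, Frangioni and Zhang asked how its Lipschitz constant can be estimated. We study this task when the data are rational convex quadratic inequalities. Testing a bound on the Lipschitz constant of $\phi$ over a given interval is complete for $\forall\exists\mathbb R$, the second level of the real polynomial hierarchy, although the optimization problem itself belongs to the first level. Hardness holds for an intersection of ellipsoids and the unit ball, with known optimal value, even for estimates within a doubly exponential factor. Testing the limit constant at zero, or the regularity of the problem, is polynomially equivalent to comparing the optimal values of two bounded quadratically constrained problems. If both sets are polyhedra, both constants can be tested in polynomial time. The main tool replaces the universal variables of a sentence by a finite set of critical values. It also shows that the existence of an isolated feasible point is $\exists\forall\mathbb R$-complete.

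## 1. Introduction

The Canonical DC problem concentrates the nonconvexity of a DC program in one reverse convex constraint:

$$(CDC)\qquad \min\{\,dx \mid x\in\Omega\setminus\operatorname{int}C\,\}.$$

Here $\Omega,C\subseteq\mathbb R^n$ are closed convex sets, $\Omega$ is bounded, and

$$0\in\Omega\cap\operatorname{int}C,\qquad dx>0\quad\forall x\in\Omega\setminus\operatorname{int}C. \tag{1}$$

Algorithms based on the polar set $C^*$ accept a feasible value $\gamma$ as soon as

$$\max\{\,wx-1\mid x\in\Omega,\ dx\le\gamma,\ w\in C^*\,\}\le\varepsilon. \tag{2}$$

Bigi, Frangioni and Zhang [3] analysed this criterion through the *approximated problem*, in which $C$ is replaced by $(1+\varepsilon)C$. Set

$$\phi^-(\varepsilon)=\min\{dx\mid x\in\Omega\setminus\operatorname{int}(1+\varepsilon)C\},\qquad \phi(\varepsilon)=\inf\{dx\mid x\in\Omega\setminus(1+\varepsilon)C\}.$$

The approximated problem is *regular* if $\phi^-(\varepsilon)=\phi(\varepsilon)$. It is shown in [3] that (2) is equivalent to $\gamma\le\phi(\varepsilon)$. Hence $\phi(\varepsilon)-\phi(0)$ bounds the error when $(CDC)$ is regular. Under a condition on tangent cones, which reduces to regularity for polyhedral $C$, this bound is at most linear in $\varepsilon$. That paper closes by asking how the Lipschitz constant of $\phi$ can be estimated algorithmically, so that $\varepsilon$ can be tuned.

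There are two constants to consider:

$$L(0)=\lim_{\varepsilon\downarrow0}\frac{\phi(\varepsilon)-\phi(0)}{\varepsilon},\qquad L(\bar\varepsilon)=\sup_{0\le\varepsilon<\varepsilon'\le\bar\varepsilon}\frac{\phi(\varepsilon')-\phi(\varepsilon)}{\varepsilon'-\varepsilon}\quad(\bar\varepsilon>0).$$

For semialgebraic data the limit exists in $[0,+\infty]$. The linear bound of [3] states that $L(0)$ is finite. The constant $L(\bar\varepsilon)$ serves all the approximated problems in an interval at once. It is the one needed if the size of $C$ is known only up to some precision.

Doubly exponential a priori bounds are known for constants in semialgebraic error bounds [1]. Hardness results are known for other tuning parameters, such as the big-M constants of bilevel programming [9]. Our results concern the real polynomial hierarchy, where the closest work is that of Bürgisser and Cucker [5], Jungeblut, Kleist and Miltzow [8], and Schaefer and Štefankovič [11]. By [8, 11], bounding the Hausdorff distance of two semialgebraic sets is $\forall\exists\mathbb R$-complete. In that problem the universal variables are the coordinates of a point in a space of large dimension. The difficulty here is that $\phi$ has only one variable.

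In this paper we show that one variable is enough: for convex quadratic data, testing $L(\bar\varepsilon)\le L$ is $\forall\exists\mathbb R$-complete. In Section 2 we realize a large family of functions exactly as value functions. In Section 3 we reduce a $\forall\exists$ sentence to a question about finitely many real numbers. Section 4 contains the main result, the analysis of $L(0)$ and of regularity, and a polynomial algorithm for the case where $\Omega$ and $C$ are both polyhedra.

## 2. Value Functions and Arithmetic Circuits

An *instance* consists of a rational vector $d$ and two systems of rational convex quadratic inequalities that define $\Omega$ and $C$, together with a rational box containing $\Omega$. Condition (1) is assumed and need not be checked. In a *ball instance*, $C$ is the Euclidean unit ball and $\Omega$ is an intersection of ellipsoids with $0\in\operatorname{int}\Omega$. The dimension and the number of constraints are part of the input. We write $I=[-1,1]$.

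We work in the Turing model with polynomial many-one reductions. The classes $\exists\mathbb R$, $\forall\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce to the truth of real sentences with the indicated blocks of quantifiers. Deciding whether the optimal value of an instance is at most a given number is in $\exists\mathbb R$.

Besides basic semialgebraic geometry [4], we use two published results.

**(A)** [11] For a suitable fixed degree bound, it is $\forall\exists\mathbb R$-complete to decide

$$\forall u\in I^p\ \ \exists y\in I^m:\quad f(u,y)=0, \tag{3}$$

where $f$ is a polynomial with integer coefficients. We have mapped $[0,1]$ affinely onto $I$. After squaring, we may assume $f\ge0$.

**(B)** [2, Theorem 14.16] Consider a formula of length $\nu$ with integer polynomials of bounded degree and a bounded number of quantifier blocks. It is equivalent to a quantifier-free formula with integer polynomials whose degrees and coefficient bit lengths are at most $2^{\operatorname{poly}(\nu)}$.

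Let $\beta_j=2^{-2^j}$. Since $\beta_{j+1}=\beta_j^2$, this number is defined by $O(j)$ quadratic equations. The next lemma is a known device (see, for instance, [10]).

**Lemma 2.1:** *Let $\Phi$ be a formula as in (B). There is a bound $K_0$, polynomial in $\nu$ and computable from it, such that for every $K\ge K_0$:*

*(i) if $\Phi$ has one free variable, its truth value is constant on $(0,\beta_K]$;*

*(ii) if $\Phi$ defines a subset of $\mathbb R^p$ with empty interior, it is false at $(\beta_K,\beta_{2K},\dots,\beta_{pK})$.*

**Proof:** Choose $K_0$ so that the polynomials given by (B) have degree less than $2^K$ and coefficients of absolute value less than $2^{2^K-1}$. Substitute $\xi^{2^{(i-1)K}}$ for the $i$-th variable. Each nonzero polynomial becomes a nonzero polynomial in $\xi$ with the same coefficients, which has no root in $(0,\beta_K]$ by Cauchy's bound. This proves (i). Taking $\xi=\beta_K$, we see that the truth value of $\Phi$ is constant near the point in (ii). As the set has empty interior, $\Phi$ is false there. $\square$

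The phrase "for all sufficiently small" costs two quantifier blocks, and the numbers $\beta_j$ have short definitions. Hence the lemma can be applied a bounded number of times, to choose parameters each sufficiently small with respect to the previous ones.

A *bounded circuit* is a straight-line program with rational constants and operations $+,-,\times$, given with an integer $B\ge1$ that bounds the absolute values of all its nodes for inputs in $I$. Polynomials of bounded degree in the inputs and in some numbers $\beta_j$ have bounded circuits of polynomial size. A variable ranging over $[0,1]$ is obtained as the square of an input.

Let $T$ and $O$ be two outputs of a bounded circuit, and let $\tau\le1/4$ be either $0$ or one of the numbers $\beta_j$. Define

$$\pi(t)=\max\{2t,\tau t\},\qquad \Psi(\gamma)=\max_z\{O(z)-\pi(T(z)-\gamma)\}, \tag{4}$$

where $z$ ranges over the input cube. Clearly

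$$\tau(\gamma'-\gamma)\le\Psi(\gamma')-\Psi(\gamma)\le2(\gamma'-\gamma)\qquad(\gamma\le\gamma'). \tag{5}$$

The following exact penalty construction turns $\Psi$ into a value function.

**Proposition 2.2:** *One can compute in polynomial time a rational $\theta\in(0,1]$, a vector $d$ and an intersection of ellipsoids $\Omega\subseteq[-2,2]^n$ with $0\in\operatorname{int}\Omega$ such that:*

*(i) $|x|^2-1\le\theta\Psi(dx-1)$ for every $x\in\Omega$;*

*(ii) for every $\gamma\in I$, some $x\in\Omega$ has $dx=1+\gamma$ and $|x|^2-1=\theta\Psi(\gamma)$.*

**Proof:** Add two variables $r^+,r^-\in[0,B+1]$ and two outputs

$$\hat T=1+T+r^+-r^-,\qquad \hat O=O+\tau r^+-2r^-.$$

Since $\pi(r^--r^+)\le2r^--\tau r^+$, every input satisfies $\hat O\le\Psi(\hat T-1)$. Given $\gamma\in I$, take a maximizer in (4) and let $r^+,r^-$ be the positive and negative parts of $\gamma-T$. This input has $\hat T=1+\gamma$ and $\hat O=\Psi(\gamma)$.

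Let the extended circuit have $N$ nodes, and enlarge $B$ so that it bounds all of them. Put

$$n=N+1,\quad R=2NB,\quad M=2R^2,\quad \Lambda=M(4R)^N,\quad \theta=1/(3\Lambda).$$

Node $j$ is represented by $g_j=Rx_j$, and $g_T,g_O$ represent the two new outputs. For an input set $q_j=g_j^2-1$. For any other node let $q_j$ be $g_j$ minus its prescribed value, which is a constant or $g_a\circ g_b$ with $a,b<j$. Let $\Delta(x)=1+\theta g_O-|x|^2$ and $dx=g_T$, and define $\Omega$ by

$$q_j(x)\le M\Delta(x)\ \text{ for inputs},\qquad \pm q_j(x)\le M\Delta(x)\ \text{ for the other nodes}.$$

The quadratic part of $q_j$ has norm at most $R^2<M$, and $|q_j(0)|\le B<M$. Thus each inequality defines an ellipsoid with $0$ in its interior.

Given an input of the circuit, let every $g_j$ be the value of its node. Then $\sum_{j\le N}x_j^2\le1/4$ and $|\theta g_O|\le1/2$, so $x_n$ can be chosen with $\Delta(x)=0$. This point lies in $\Omega$ and has $dx=\hat T$ and $|x|^2-1=\theta\hat O$. This proves (ii).

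Now take any $x\in\Omega$. Then $\Delta=\Delta(x)\ge0$, which together with $\theta R\le1/2$ gives $|x|\le2$ and $|g_j|\le2R$. Project the input variables onto $I$, which moves each by at most $M\Delta$, and evaluate the circuit exactly at the projected input. Suppose that all earlier variables differ from their exact values by at most $E$, where $E\ge M\Delta$. Then the next one differs by at most $3RE+M\Delta\le4RE$. Hence all errors are at most $\Lambda\Delta$, and (5) gives

$$|x|^2-1=\theta g_O-\Delta\le\theta\big(\Psi(\hat T-1)+\Lambda\Delta\big)-\Delta\le\theta\Psi(dx-1)+(3\theta\Lambda-1)\Delta.$$

Since $3\theta\Lambda=1$, this is (i). $\square$

Let $C$ be the unit ball and $\ell(\varepsilon)=(2\varepsilon+\varepsilon^2)/\theta$. Then $|x|>1+\varepsilon$ is equivalent to $|x|^2-1>\theta\ell(\varepsilon)$, and likewise with weak inequalities. The proposition therefore has the following consequence.

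**Corollary 2.3:** *Suppose that $\Psi(\gamma_0)=0$ for some $|\gamma_0|<1$, and that $\Psi<0$ on $(-\infty,\gamma_0)$. Then $(\Omega,C,d)$ is a ball instance with optimal value $1+\gamma_0$. Whenever $\varepsilon\ge0$ and $\ell(\varepsilon)<\Psi(1)$,*

$$\phi^-(\varepsilon)=1+\min\{\gamma\mid\Psi(\gamma)\ge\ell(\varepsilon)\},\qquad \phi(\varepsilon)=1+\inf\{\gamma\mid\Psi(\gamma)>\ell(\varepsilon)\}.$$

## 3. Finite Sets of Critical Values

If (3) is false, a counterexample $u$ is obtained by maximizing $\min_y f(u,y)$. We want to identify such a point by a single real number. After a generic linear perturbation, its critical value does so. The argument belongs to the family of Sard-type results in semialgebraic optimization, such as those of [7].

For $c\in\mathbb R^p$, let $Z_0(c)$ be the set of tuples $\zeta=(u,y^0,\dots,y^p,\lambda_0,\dots,\lambda_p)$ with all coordinates in $I$ such that

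$$\begin{aligned}
&\big(1-(y^i_j)^2\big)\,\partial_{y_j}f(u,y^i)=0&&\text{for all }i,j,\\
&f(u,y^i)=f(u,y^0)&&\text{for all }i,\\
&(1-u_j^2)\Big(c_j+\sum_i\lambda_i^2\,\partial_{u_j}f(u,y^i)\Big)=0&&\text{for all }j,\\
&\textstyle\sum_i\lambda_i^2=1.
\end{aligned}\tag{6}$$

The *value* of a tuple is $v_0=f(u,y^0)+cu$.

**Proposition 3.1:** *The following statements hold.*

*(i) For every $c$, each maximizer of $\min_{y\in I^m}f(u,y)+cu$ on $I^p$ is the $u$-component of a tuple in $Z_0(c)$.*

*(ii) For every $c$, the tuples in $Z_0(c)$ have finitely many values.*

*(iii) The set $E$ of all $c$ for which two tuples in $Z_0(c)$ have the same value and different $u$-components has empty interior.*

**Proof:** (i) Let $u$ be a maximizer, $Y$ the set of minimizers of $f(u,\cdot)$, and $J=\{j\mid |u_j|<1\}$. By Danskin's theorem [6], the directional derivative along $h$ is $\min_{y\in Y}(c+\nabla_uf(u,y))h$. It is nonpositive for every $h$ supported on $J$. By separation, $0$ lies in the convex hull of the compact set $\{(c+\nabla_uf(u,y))_J\mid y\in Y\}$. Carathéodory's theorem provides $y^0,\dots,y^p\in Y$ and weights $\lambda_i^2$ that satisfy the last two lines of (6). The first two lines hold because the $y^i$ are minimizers.

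For the other statements, consider a $C^1$ path $(c(t),\zeta(t))$ on an open interval, with $\zeta(t)\in Z_0(c(t))$. A coordinate of $\zeta$ that equals $\pm1$ at some time has zero derivative at that time. By the first line of (6), the common value $w$ of the $f(u,y^i)$ therefore satisfies $\dot w=\nabla_uf(u,y^i)\dot u$ for every $i$. Averaging with weights $\lambda_i^2$ and using the third line gives $\dot w=-c\dot u$. Hence

$$\dot v_0=u\,\dot c. \tag{7}$$

(ii) The set $Z_0(c)$ has finitely many connected components. Any two points of a component are joined by a continuous path that is $C^1$ except at finitely many times. By (7), $v_0$ is constant on each component.

(iii) Suppose that $E$ has an interior point. Semialgebraic selections exist and are $C^1$ on a dense open set. Thus on some open ball there are $C^1$ maps $\zeta(c),\zeta'(c)\in Z_0(c)$ with equal values and $u(c)\ne u'(c)$. By (7), the gradient of their common value equals both $u(c)$ and $u'(c)$, a contradiction. $\square$

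**Theorem 3.2:** *From a sentence (3) one can compute in polynomial time bounded circuits for nonnegative polynomials $\rho(\kappa)$, $v(\kappa)$ and $F(\kappa,y)$ of bounded degree on $I^k\times I^m$ with the following properties. Write $Z=\{\kappa\in I^k\mid\rho(\kappa)=0\}$ and $G(\kappa)=\min_{y\in I^m}F(\kappa,y)$.*

*(i) The set $v(Z)$ is finite, $\rho(0)=v(0)=0$, and $F(0,\cdot)=0$.*

*(ii) If (3) is true, then $G=0$ on $I^k$.*

*(iii) If (3) is false, there is a positive $v^*\in v(Z)$ such that $G>0$ on $Z^*=\{\kappa\in Z\mid v(\kappa)=v^*\}$.*

**Proof:** If (3) is false, then $\max_u\min_yf>0$. Lemma 2.1(i) provides $K_1$ such that in this case $\max_u\min_yf>\beta_{K_1}$. The set $E$ is defined by an existential formula of polynomial length. Hence Lemma 2.1(ii) provides $c\notin E$ with $2\|c\|_1<\beta_{K_1}$.

Let $\rho_0(\zeta)$ be the sum of the squared residuals of (6). Add a variable $a\in I$, put $\kappa=(a,\zeta)$, and define

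$$\rho=a^2(1-a)^2+a^2\rho_0(\zeta),\qquad v=a^2(2+v_0(\zeta)),\qquad F=a^2f(u,y).$$

These are nonnegative, since $v_0\ge-1$. The set $Z$ consists of the points with $a=0$ and those with $a=1$ and $\zeta\in Z_0(c)$. Thus (i) follows from Proposition 3.1(ii), and (ii) is immediate.

Suppose that (3) is false, and let $u^*$ maximize $\min_yf(u,y)+cu$. Then

$$\min_yf(u^*,y)>\beta_{K_1}-2\|c\|_1>0.$$

Extend $u^*$ to a tuple $\zeta^*\in Z_0(c)$ and put $v^*=2+v_0(\zeta^*)$. Since $c\notin E$, every point of $Z^*$ has $a=1$ and $u=u^*$. This proves (iii). $\square$

In particular, (3) holds if and only if the two finite sets of real numbers $v(Z)$ and $v(Z\cap\{G=0\})$ coincide. Both have short existential definitions.

A first application concerns isolated feasible points, which Tuy [12] identifies as a source of instability in global optimization. For the existence of an isolated point in a semialgebraic set, the lower and upper complexity bounds in [5] do not match. We know of no later classification.

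**Corollary 3.3:** *Deciding whether $\Omega\setminus\operatorname{int}C$ has an isolated point is $\exists\forall\mathbb R$-complete for ball instances.*

**Proof:** Membership follows from the definition of an isolated point. For hardness, take $\rho,v,F$ from Theorem 3.2 and put

$$X(b)=\{\kappa\in I^k\mid(1-\kappa_j^2)(\partial_j\rho(\kappa)+b_j)=0\ \text{ for all }j\}.$$

This set contains every local minimizer of $\rho(\kappa)+b\kappa$ on $I^k$. On each relatively open face of the cube it is a fibre of a gradient map. By Sard's theorem it is therefore finite for almost every $b$. The exceptional vectors $b$ are defined by a short formula, which states that $X(b)$ has an accumulation point.

If (3) is false, $Z^*$ has a compact neighbourhood $U$ in $I^k$ with $U\cap Z=Z^*$ and $G>0$ on $U$. Since $\rho$ is positive on the relative boundary of $U$, the set $X(b)$ meets $U$ for all small $b$. Hence Lemma 2.1 provides $b$ such that $X(b)$ is finite and, if (3) is false, contains a point with $G>0$.

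Take $D>\deg F$, so that $s^DF(\kappa,w/s)$ is a polynomial, and let

$$S=\{(\kappa,w,s)\mid\kappa\in X(b),\ \|w\|_\infty\le s\le1,\ s^DF(\kappa,w/s)=0\}.$$

For each $\kappa\in X(b)$, this set contains $(\kappa,0,0)$ and the segments joining it to the points $(\kappa,y,1)$ with $y\in I^m$ and $F(\kappa,y)=0$. It contains nothing else. Thus $S$ has an isolated point exactly when (3) is false.

Introduce a variable for each circuit node and rescale. This gives a homeomorphic set $\{x'\mid q_j(x')\le0\ \forall j\}$, with quadratic $q_j$, inside the ball of radius $1/2$. For $x=(x',x_n)$ and $M$ large, define $\Omega$ by

$$|x|\le1,\qquad q_j(x')\le M(1-|x|^2),\qquad \tfrac12-x_n\le M(1-|x|^2).$$

With $dx=x_n$ this is a ball instance whose feasible set is homeomorphic to $S$. $\square$

## 4. Lipschitz Constants

We now place the finitely many critical values along the graph of $\Psi$. After each of them, the graph can keep rising with slope $1/2$ if a suitable $y$ exists. Take $\rho,v,F$ from Theorem 3.2 and a parameter $\omega\in(0,1]$. Define $\Psi$ by (4), with variables $(\kappa,y,s)\in I^k\times I^m\times[0,1]$ and

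$$T=\omega v(\kappa)+s^2,\qquad O=\omega v(\kappa)-\rho(\kappa)+\tfrac12s^2-sF(\kappa,y). \tag{8}$$

**Lemma 4.1:** *The function $\Psi$ has the following properties.*

*(i) $\Psi(\gamma)\le2\gamma$ for all $\gamma$, and $\Psi(\gamma)\ge\gamma/2$ on $[0,1]$.*

*(ii) If (3) is true, then $\Psi(\gamma)-\gamma/2$ is nondecreasing on $[0,1]$.*

*(iii) If (3) is false, there is a nondegenerate compact interval $J\subset(0,\infty)$ such that, for all sufficiently small $\omega$, the function $\Psi$ is affine with slope $\tau$ on $\omega J$.*

**Proof:** (i) Since $O\le T$ and $T\ge0$, we have $O-\pi(T-\gamma)\le O-2T+2\gamma\le2\gamma$. For the lower bound take $\kappa=0$ and $s^2=\gamma$.

(ii) Let $(\kappa,y,s)$ be a maximizer at $\gamma\in[0,1)$. By Theorem 3.2(ii) we may assume $F(\kappa,y)=0$. If $T>\gamma$, the same point gives $\Psi(\gamma+h)\ge\Psi(\gamma)+2h$ for small $h>0$. Otherwise $s^2\le T\le\gamma<1$, and replacing $s^2$ by $s^2+h$ gives $\Psi(\gamma+h)\ge\Psi(\gamma)+h/2$. Since $\Psi$ is continuous, the claim follows.

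(iii) Let $\delta>0$ be the distance from $v^*$ to the rest of $v(Z)$, and put $J=[v^*+\delta/8,\,v^*+\delta/4]$. Take $\gamma=\omega t$ with $t\in J$. Any $\kappa\in Z^*$ with $s=0$ shows that $\Psi(\gamma)\ge\omega v^*$. Since $\pi(r)\ge r/2$ and $\pi(r)\ge2r$ for all $r$, every maximizer satisfies

$$\omega v^*\le-\rho+\tfrac12\omega(v+t),\qquad \omega v^*\le-\rho-\tfrac32s^2+\omega(2t-v).$$

Therefore

$$v^*-\delta/4\le v\le v^*+\delta/2,\qquad \rho+\tfrac32s^2\le2\omega t.$$

By compactness, as $\omega\to0$ the maximizers have $s\to0$ and $\operatorname{dist}(\kappa,Z^*)\to0$, uniformly in $t\in J$.

Let $\sigma=\frac12\min_{Z^*}G>0$. The compact set

$$U=\{\kappa\in I^k\mid v(\kappa)\le v^*+\delta/8,\ G(\kappa)\ge\sigma\}$$

is a neighbourhood of $Z^*$ in $I^k$. For small $\omega$, every maximizer thus has $\kappa\in U$ and $s\le\sigma$. Then $s^2/2-sF\le0$, and since $\pi$ is nondecreasing, $s$ can be replaced by $0$. Moreover $\omega v\le\gamma$ on $U$. Consequently

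$$\Psi(\gamma)=\tau\gamma+\max_{\kappa\in U}\{(1-\tau)\omega v(\kappa)-\rho(\kappa)\}\qquad(\gamma\in\omega J).\qquad\square$$

Together with Corollary 2.3, this lemma gives the main result.

**Theorem 4.2:** *Given an instance and positive rationals $\bar\varepsilon$ and $L$ with $\phi(\bar\varepsilon)<\infty$, each of the following questions is $\forall\exists\mathbb R$-complete:*

*(i) Is $L(\bar\varepsilon)\le L$?*

*(ii) Is the approximated problem regular for every $\varepsilon\in[0,\bar\varepsilon]$?*

*Hardness holds for ball instances that have optimal value $1$ and satisfy $\phi(\varepsilon)\le1+L\varepsilon$ on $[0,\bar\varepsilon]$. Moreover, for some absolute constant $\alpha>0$, question (i) remains hard under the promise that $L(\bar\varepsilon)$ is finite and is either at most $L$ or at least $2^{2^{\nu^\alpha}}L$, where $\nu$ is the input length.*

**Proof:** Discard any identically zero polynomial from the description of $C$. Since $0\in\operatorname{int}C$, the remaining ones are negative at $0$, so the strict inequalities describe $\operatorname{int}C$.

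Question (i) asks whether, for all $0\le\varepsilon<\varepsilon'\le\bar\varepsilon$, $\eta>0$ and $x\in\Omega\setminus(1+\varepsilon)C$, there is $x'\in\Omega\setminus(1+\varepsilon')C$ with $dx'\le dx+L(\varepsilon'-\varepsilon)+\eta$. Question (ii) asks whether, for all $\varepsilon\in[0,\bar\varepsilon]$, $\eta>0$ and $x\in\Omega\setminus\operatorname{int}(1+\varepsilon)C$, there is $x'\in\Omega\setminus(1+\varepsilon)C$ with $dx'\le dx+\eta$. Both are $\forall\exists$ sentences.

For hardness, let $j\ge2$ be the length of (3) plus one, and let $\tau$ be $0$ or $\beta_j$. If (3) is false, Lemma 4.1(iii) shows that for all small $\omega$

$$\exists\,0<\gamma_1<\gamma_2\le\beta_j:\qquad\Psi(\gamma_2)-\Psi(\gamma_1)=\tau(\gamma_2-\gamma_1). \tag{9}$$

This is a formula in $\omega$ of polynomial length with boundedly many blocks. Lemma 2.1(i) therefore provides $\omega=\beta_K$ for which (9) holds whenever (3) is false.

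Apply Proposition 2.2 to (8) with this $\omega$, and put $\bar\varepsilon=\theta/5$ and $L=5/\theta$. By Lemma 4.1(i), Corollary 2.3 applies with $\gamma_0=0$, and $2/5\le\ell(\bar\varepsilon)<1/2\le\Psi(1)$. Hence the optimal value is $1$, and $\phi(\varepsilon)\le1+2\ell(\varepsilon)\le1+L\varepsilon$ on $[0,\bar\varepsilon]$.

If (3) is true, then $\Psi$ has a $2$-Lipschitz inverse on $[0,\Psi(1)]$ by Lemma 4.1(ii). Thus $\phi^-=\phi$ on $[0,\bar\varepsilon]$ and

$$L(\bar\varepsilon)\le2(2+2\bar\varepsilon)/\theta\le L.$$

If (3) is false, define $\varepsilon_1,\varepsilon_2$ by $\ell(\varepsilon_i)=\Psi(\gamma_i)$. By Lemma 4.1(i), $0<\varepsilon_1\le\varepsilon_2\le\theta\beta_j<\bar\varepsilon$.

For $\tau=0$ we have $\phi^-(\varepsilon_1)\le1+\gamma_1<1+\gamma_2\le\phi(\varepsilon_1)$. So regularity fails at $\varepsilon_1$, and $\phi$ jumps there. This proves the hardness of (i) and (ii).

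For $\tau=\beta_j$, the inverse of $\Psi$ is Lipschitz by (5), so $L(\bar\varepsilon)$ is finite. By (9),

$$L(\bar\varepsilon)\ge\frac{\gamma_2-\gamma_1}{\varepsilon_2-\varepsilon_1}\ge\frac2{\theta\tau}\ge2^{2^{j-1}}L.$$

The instance has length polynomial in $j$, which gives the last assertion. $\square$

The proof works with any $\bar\varepsilon\in[\theta\beta_j,\theta/5]$. Thus the hardness persists on doubly exponentially short intervals.

The limit constant behaves differently. Let COMPARE be the following problem. We are given two feasible problems, each maximizing an affine function subject to rational quadratic inequalities, not necessarily convex, and bounds on all variables. We must decide whether their optimal values satisfy $A_1\ge A_2$. Bounded quadratic feasibility reduces to COMPARE, by minimizing the constraint violation.

**Theorem 4.3:** *For instances with $\phi(0)<\infty$, each of the following questions is polynomially equivalent to COMPARE:*

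*(i) Is $L(0)\le L$, for a given rational $L$?*

*(ii) Is $(CDC)$ regular?*

*The reductions from COMPARE produce ball instances. For (i), these can be taken regular, with $L(0)$ finite and with a gap as in Theorem 4.2.*

**Proof:** We have $\phi^-(\varepsilon)\le\phi(\varepsilon)\le\phi^-(\varepsilon')$ for $\varepsilon<\varepsilon'$. The function $\phi$ is semialgebraic, and it is right-continuous at $0$ by [3, Proposition 3.2]. Hence $\phi^-(\varepsilon)=\phi(\varepsilon)$ for all small $\varepsilon>0$, and both tend to $\phi(0)$. Choose $\eta,\varepsilon,\varepsilon'$ sufficiently small, in this order. Then (i) and (ii) are respectively equivalent to

$$\phi^-(\varepsilon)\le\phi^-(\varepsilon')+(L+\eta)\varepsilon,\qquad \phi^-(\varepsilon)\le\phi^-(0)+\eta,$$

and the problems involved are feasible. Lemma 2.1 provides such parameters. If $C=\{h_i\le0\ \forall i\}$, the reverse constraint can be written as $\sum_i\lambda_ih_i(x/(1+\varepsilon))\ge0$ with $\lambda$ in the simplex. Bounded auxiliary variables make all constraints quadratic and the objectives affine. This gives instances of COMPARE.

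Conversely, take an instance of COMPARE. After adding slack variables and rescaling, $A_i=\max\{f_i(z_i)\mid\rho_i(z_i)=0\}$, where $z_i$ ranges over a cube, $\rho_i$ is a sum of squares and $|f_i|\le1$. Put

$$T_1=\rho_1-\omega(f_1+\eta),\qquad T_2=\rho_2-\omega f_2,\qquad t_i=\min T_i.$$

As $\omega\to0$, compactness gives $t_1/\omega\to-A_1-\eta$ and $t_2/\omega\to-A_2$. By Lemma 2.1 we can choose $\eta$ and then $\omega$ so that $|t_i|\le1/4$, with $t_1<t_2$ if $A_1\ge A_2$ and $t_2<t_1$ otherwise.

For $a,s\in[0,1]$ define

$$T=aT_1+(1-a)T_2+s^2,\qquad O=\tfrac12s^2-s(1-a),$$

and let $\gamma_0=\min\{t_1,t_2\}$. Then $\Psi(\gamma)\le2(\gamma-\gamma_0)$, with equality at $\gamma_0$. Taking $a=1$, $T_1=t_1$ and $s^2=1/2$ gives $\Psi(1)\ge1/4$. Hence Corollary 2.3 applies.

If $t_1<t_2$, the choice $a=1$, $s^2=\gamma-\gamma_0$ gives $\Psi(\gamma)\ge(\gamma-\gamma_0)/2$ for $\gamma$ slightly above $\gamma_0$. The instance is then regular and $L(0)\le4/\theta$.

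If $t_2<t_1$, a maximizer at $\gamma>\gamma_0$ satisfies

$$0\le\Psi(\gamma)\le2(\gamma-\gamma_0)-2a(t_1-t_2)-\tfrac32s^2.$$

For $\gamma$ close to $\gamma_0$, both $a$ and $s$ are therefore small, so $O\le0$. Since $T\ge\gamma_0$, this and (5) give $\Psi(\gamma)=\tau(\gamma-\gamma_0)$. For $\tau=0$ the instance is not regular. For $\tau=\beta_j$ it is regular and $L(0)=2/(\theta\tau)$. Taking $L=4/\theta$, and $j$ equal to the length of the COMPARE instance plus one, gives the gap. $\square$

Both answers to COMPARE have $\exists\forall$ certificates: a feasible point of one problem is at least as good as, or strictly better than, every feasible point of the other. A polynomial algorithm with an oracle for COMPARE can thus be simulated by guessing its computation in the existential block. Hence, unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, no such algorithm can estimate $L(\bar\varepsilon)$, even within the gap of Theorem 4.2.

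When both sets are polyhedra, linear programming suffices.

**Theorem 4.4:** *If $\Omega$ and $C$ are given by linear inequalities and $\phi(\bar\varepsilon)<\infty$, then $L(\bar\varepsilon)\le L$ and $L(0)\le L$ can be decided in polynomial time.*

**Proof:** Write $C=\{x\mid w_ix\le1\ \forall i\}$ and put

$$b_i=\max_{x\in\Omega}w_ix-1,\qquad \chi_i(\varepsilon)=\min\{dx\mid x\in\Omega,\ w_ix\ge1+\varepsilon\}-L\varepsilon.$$

For $b_i>0$, the function $\chi_i$ is convex, continuous and piecewise affine on $[0,b_i]$, and

$$\phi(\varepsilon)-L\varepsilon=\min\{\chi_i(\varepsilon)\mid b_i>\varepsilon\}. \tag{10}$$

We must decide whether (10) is nonincreasing. Compute the largest minimizer $a_i$ of $\chi_i$ on $[0,b_i]$ by linear programming, and subdivide $[0,\bar\varepsilon]$ at the points $a_i$ and $b_i$.

On each resulting interval $[e,e')$, the set of indices in (10) is fixed, and each $\chi_i$ is either nonincreasing or strictly increasing. Their minimum is nonincreasing there exactly when a function of the first kind attains it at $e$. It has no upward jump at $e'$ exactly when

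$$\min\{\chi_i(e')\mid b_i\ge e'\}=\min\{\chi_i(e')\mid b_i>e'\}.$$

These tests require polynomially many linear programs. The test at $e=0$ alone decides whether $L(0)\le L$. $\square$

## 5. Conclusions

For convex quadratic data, the two Lipschitz constants of the value function call for different answers to the question of [3]. Estimating the constant at zero, even very roughly, is as hard as comparing two nonconvex optimal values exactly, and one such comparison suffices to test it. Testing the constant on an interval is complete for the second level of the real hierarchy, even when the optimal value is known. Polyhedral data make both tests polynomial.

The reductions use a number of ellipsoids that grows with the input, so they do not cover a fixed number of nonlinear constraints. We have also not located COMPARE more precisely inside $\forall\exists\mathbb R\cap\exists\forall\mathbb R$. In particular, we do not know whether polynomially many calls to an $\exists\mathbb R$ oracle suffice to test $L(0)$.

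## References

[1] S. Basu and A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, *Forum Math. Sigma* 12 (2024); arXiv:2211.10034.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] G. Bigi, A. Frangioni and Q. Zhang, Approximate optimality conditions and stopping criteria in canonical DC programming, *Optim. Methods Softw.* 25 (2010), 19–27.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] P. Bürgisser and F. Cucker, Exotic quantifiers, complexity classes, and complete problems, *Found. Comput. Math.* 9 (2009), 135–170.

[6] J.M. Danskin, *The Theory of Max-Min*, Springer, 1967.

[7] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016), 513–534.

[8] P. Jungeblut, L. Kleist and T. Miltzow, The complexity of the Hausdorff distance, *Discrete Comput. Geom.* 71 (2024), 177–213.

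[9] T. Kleinert, M. Labbé, F. Plein and M. Schmidt, There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization, *Oper. Res.* 68 (2020), 1716–1721.

[10] P. Koiran, The real dimension problem is $\mathrm{NP}_{\mathbb R}$-complete, *J. Complexity* 15 (1999), 227–238.

[11] M. Schaefer and D. Štefankovič, Beyond the existential theory of the reals, *Theory Comput. Syst.* 68 (2024), 195–226.

[12] H. Tuy, Robust solution of nonconvex global optimization problems, *J. Global Optim.* 32 (2005), 307–323.
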